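\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\begin{document}

\title{\textsc{Strong versus Normal-Form Level-$k$ Thinking:\\ A Short Proof of Refinement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schipper and Zhou (2024) state that strong level-$k$ thinking refines the outcomes of normal-form level-$k$ thinking in finite games with perfect recall, when both start from the same full-support beliefs. We give a short, self-contained proof. Under the same assumptions it yields more: every strong level-$k$ strategy is a normal-form level-$k$ strategy. The inductive step follows a single profile of opponents' strategies up to a player's first move. We also prove that strong level-$k$ strategies exist, which the original argument presupposes.

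\bigskip
\noindent \textbf{JEL-Classification: } C72.
\end{abstract}

\section{Introduction}

A level-$1$ player best responds to a given belief, and a level-$k$ player best responds to opponents of level $k-1$ (Nagel, 1995). When a game unfolds over time, a player may see a move that no opponent of level $k-1$ would make. Schipper and Zhou (2024) let her fall back on the highest level below her own that explains what she has seen, following the best rationalization principle of Battigalli (1996). They call this strong level-$k$ thinking. Their main general result, Proposition 4, concerns finite games with perfect recall and full-support first-level beliefs. It says that every strong level-$k$ outcome is a level-$k$ outcome of the associated normal form with the same first-level beliefs.

In this paper we prove, under the same assumptions, the inclusion for \emph{strategies}. The stronger statement is the easier one to prove by induction. Take a strong level-$k$ strategy of a player and any one profile of strong level-$(k-1)$ strategies of her opponents. If she never moves against this profile, then all her strategies are best responses to it. If she does move, then at her first move she is certain of level $k-1$ and still has all her strategies to choose from. So her strategy is a normal-form best response to the belief she holds there. Either way it is a best response to a belief on strong level-$(k-1)$ strategies, and by induction these are normal-form level-$(k-1)$ strategies.

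The closest work is the original proof, which is the only one we know of. Schipper and Zhou raise the question of refinement for both strategies and outcomes, but their induction is on outcomes. It passes from outcomes to the outcomes of unilateral deviations, pulls those back to sets of strategies, conditions beliefs on the normal-form level-$(k-1)$ set, and reassembles a profile from players on and off the path. We need none of these operations. This also avoids two steps that are not justified as written; see Section~\ref{comparison}. Both arguments require the strong level-$k$ sets to be nonempty. The original takes this for granted, and we prove it.

Our tools are standard. The observation that a sequential best response is an ex ante best response to the initial belief is familiar from the literature on extensive-form rationalizability (Pearce, 1984, Battigalli, 1997). So is the device of changing a strategy only from one information set onward. Our existence proof combines lexicographic maximization (Blume, Brandenburger, and Dekel, 1991) with beliefs generated by a hierarchy of hypotheses (Battigalli, 1996, 1997). The induction has the shape of the one by which Schipper and Zhou (2024, Proposition 1) compare level-$k$ thinking with rationalizability in the normal form. In related work, Battigalli (2026) shows that the cognitive hierarchy model of Lin and Palfrey (2024) is normal-form invariant. For level-$k$ thinking, in contrast, the inclusion can be strict.

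Sections~\ref{NF} and~\ref{EF} define the two solution concepts, and Section~\ref{comparison} states the results. The appendix contains the proofs, which invoke no result from the literature.

\section{Level-$k$ Thinking in the Normal Form\label{NF}}

Each player $i$ in a finite set $N$ has a nonempty finite set of strategies $S_i$ and a utility $u_i(s_i, s_{-i})$, where $s_{-i} \in S_{-i}$ is a profile of her opponents' strategies. A belief is a probability measure $\beta_i \in \Delta(S_{-i})$, possibly correlated. A strategy is a \emph{best response} to $\beta_i$ if it maximizes the expected utility $\sum_{s_{-i}} \beta_i(s_{-i}) u_i(\cdot, s_{-i})$ over $S_i$.

\begin{defin}[Normal-Form Level-$k$ Thinking] Let $\beta_i^1 \in \Delta(S_{-i})$ be given for each $i \in N$. The set $L_i^1$ consists of the best responses to $\beta_i^1$. For $k \geq 2$, the set $L_i^k$ consists of the strategies that are best responses to some belief $\beta_i$ with $\beta_i(L_{-i}^{k-1}) = 1$.
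\end{defin}

Here and below, the subscript $-i$ denotes the product over $i$'s opponents, and no subscript denotes the product over everybody. Nature, if it moves, counts as an indifferent opponent, so all its strategies belong to every level under both solution concepts. We omit the first-level beliefs from the notation.

\section{Level-$k$ Thinking in the Extensive Form\label{EF}}

We use the framework of Schipper and Zhou (2024). The game is finite and may have imperfect information, simultaneous moves, and moves of nature. A strategy $s_i \in S_i$ selects an available action at each information set $I \in \mathcal{I}_i$ of player $i$. A profile $s$ determines a play with terminal history, or outcome, $z(s)$. For a set $X$ of profiles, $Z(X) = \{z(s) : s \in X\}$. In the associated normal form, $u_i(s)$ is $i$'s utility of $z(s)$.

A strategy $s_i$ \emph{reaches} $I \in \mathcal{I}_i$ if the play of $(s_i, s_{-i})$ passes through $I$ for some $s_{-i}$. Likewise, $S_{-i}(I)$ is the nonempty set of those $s_{-i}$ for which the play of $(s_i, s_{-i})$ passes through $I$ for some $s_i$.

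The game has \emph{perfect recall}: on the way to any two histories in $J \in \mathcal{I}_i$, player $i$ meets the same sequence of her own information sets and takes the same actions at them. We write $I \prec J$ if $I$ occurs in this sequence. Two consequences are immediate:
\begin{itemize}
\item[(R1)] If $I \prec J$, then $S_{-i}(J) \subseteq S_{-i}(I)$, because every play through $J$ passes through $I$.
\item[(R2)] If $s_i$ reaches $I$ and $s_{-i} \in S_{-i}(I)$, then the play of $(s_i, s_{-i})$ passes through $I$, because all histories in $I$ require the same moves of player $i$.
\end{itemize}

A \emph{belief system} $\bar{\beta}_i$ specifies for each $I \in \mathcal{I}_i$ a belief $\bar{\beta}_i(I)$ concentrated on $S_{-i}(I)$. Whenever $I \prec J$ and $\bar{\beta}_i(I)(S_{-i}(J)) > 0$, the belief $\bar{\beta}_i(J)$ must be the conditional of $\bar{\beta}_i(I)$ on $S_{-i}(J)$.

An \emph{$I$-replacement} of $s_i$ is a strategy that agrees with $s_i$ at every $J \prec I$. A strategy $s_i$ is \emph{rational at $I$} with $\bar{\beta}_i$ unless it reaches $I$ and some $I$-replacement has strictly higher expected utility under $\bar{\beta}_i(I)$.

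\begin{defin}[Strong Level-$k$ Thinking]\label{strong} Let a belief system $\bar{\beta}_i^1$ be given for each $i \in N$, and put $\bar{L}_i^0 = S_i$. For $k \geq 1$ and $I \in \mathcal{I}_i$, let
$$\ell_k(I) = \max\left\{\ell \in \{0, \ldots, k-1\} : \bar{L}_{-i}^{\ell} \cap S_{-i}(I) \neq \emptyset\right\}.$$
Let $\bar{B}_i^k$ be the set of belief systems $\bar{\beta}_i$ such that for every $I \in \mathcal{I}_i$,
$$\bar{\beta}_i(I)\big(\bar{L}_{-i}^{\ell_k(I)}\big) = 1 \ \mbox{ if } \ell_k(I) \geq 1, \qquad \bar{\beta}_i(I) = \bar{\beta}_i^1(I) \ \mbox{ if } \ell_k(I) = 0.$$
A strategy belongs to $\bar{L}_i^k$ if there is $\bar{\beta}_i \in \bar{B}_i^k$ with which it is rational at every $I \in \mathcal{I}_i$.
\end{defin}

This is Definition 3 of Schipper and Zhou (2024). The value $\ell_k(I) = 0$ encodes their ``otherwise'' clause, and $\bar{B}_i^1 = \{\bar{\beta}_i^1\}$.

\subsection{Normal-Form versus Strong Level-$k$ Strategies\label{comparison}}

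The hypothesis of their Proposition 4 is that first-level beliefs have full support and are consistent across the two forms. That is, for all $i \in N$, $s_{-i} \in S_{-i}$, and $I \in \mathcal{I}_i$,
\begin{equation}\label{anchor}
\beta_i^1(s_{-i}) > 0 \qquad \mbox{and} \qquad \bar{\beta}_i^1(I) = \beta_i^1(\,\cdot \mid S_{-i}(I)).
\end{equation}
We first record that the solution concept always makes a prediction.

\begin{prop}[Existence]\label{existence} In any finite game with perfect recall, if the first-level beliefs satisfy (\ref{anchor}), then $\bar{L}_i^k \neq \emptyset$ for all $i \in N$ and $k \geq 1$.
\end{prop}

To find such a strategy, a player optimizes against level $k-1$, breaks ties against level $k-2$, and continues in this way down to level $0$.

\begin{prop}[Refinement]\label{refinement} In any finite game with perfect recall, if the first-level beliefs satisfy (\ref{anchor}), then
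$$\bar{L}_i^k \subseteq L_i^k \quad \mbox{for all } i \in N \mbox{ and } k \geq 1.$$
In particular, $Z(\bar{L}^k) \subseteq Z(L^k)$ for all $k \geq 1$.
\end{prop}

The last sentence is Proposition 4 of Schipper and Zhou (2024). The next example, patterned on their Example 5, displays both cases of our inductive step.

\begin{ex}[Battle-of-the-sexes with an outside option]\label{BoS} \normalfont Player 1 chooses $Out$, with payoffs $(2,2)$, or $In$. After $In$, both players simultaneously choose $B$ or $S$. Payoffs are $(5,1)$ at $(B,B)$, $(1,5)$ at $(S,S)$, and $(0,0)$ otherwise. Uniform first-level beliefs give the following sets, where $*$ is either action.
$$\begin{array}{|c|c|c|c|} \hline
k & \bar{L}_1^k = L_1^k & \bar{L}_2^k & L_2^k \\ \hline
1 & \{(In, B)\} & \{S\} & \{S\} \\
2 & \{(Out, *)\} & \{B\} & \{B\} \\
3 & \{(In, B)\} & \{B\} & \{B, S\} \\ \hline
\end{array}$$
At level $3$, player 1's belief at the root also justifies $(In, B)$ in the normal form. Player 2 never moves against level $2$, so $B$ is justified in the normal form by indifference. Both inclusions of Proposition~\ref{refinement} can thus be strict.
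\end{ex}

We can now describe the two steps of the original proof mentioned in the introduction. First, that proof fixes a strong level-$k$ outcome and takes each player to be certain of $\bar{L}_{-i}^{k-1}$ at her first information set on the path to it. In Example~\ref{BoS} with $k = 3$, player 2 moves on that path but assigns probability zero to $\bar{L}_1^2$. This is why we locate the first move with a level-$(k-1)$ profile instead.

Second, that proof infers $Z(S_i \times \bar{L}_{-i}^{k-1}) \subseteq Z(S_i \times L_{-i}^{k-1})$ from $Z(\bar{L}^{k-1}) \subseteq Z(L^{k-1})$. For arbitrary product sets this inference fails. In the example, $((Out, B), B)$ and $((Out, B), S)$ have the same outcome, but player 1's deviations from them do not. For the sets at hand the inferred inclusion is true, as Proposition~\ref{refinement} shows.

\section{Closing Remarks}

Our inductive step uses only two features of Definition~\ref{strong}: the set $\bar{L}_{-i}^{k-1}$ is nonempty, and a level-$k$ player is certain of it at any first move compatible with it. The rule by which she revises her beliefs after a surprise enters only the existence proof. Forward induction therefore helps determine which normal-form level-$k$ strategies are selected, but it is not the reason for the inclusion.

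\appendix

\section*{Proofs}

\subsection*{Proof of Proposition~\ref{existence}}

Fix $i$ and $k$. Write $\ell(I) = \ell_k(I)$ and $E(I) = \bar{L}_{-i}^{\ell(I)} \cap S_{-i}(I)$, which is nonempty. By full support we may define $\bar{\beta}_i(I) = \beta_i^1(\,\cdot \mid E(I))$. If $I \prec J$ and $E(I)$ meets $S_{-i}(J)$, then $\ell(J) \geq \ell(I)$. By (R1) we then have $\ell(J) = \ell(I)$ and $E(J) = E(I) \cap S_{-i}(J)$. So $\bar{\beta}_i$ is a belief system, and by (\ref{anchor}) it lies in $\bar{B}_i^k$.

Choose $s_i \in S_i$ to maximize $(V^{k-1}, \ldots, V^0)$ lexicographically, where
$$V^{\ell}(s_i) = \sum_{s_{-i} \in \bar{L}_{-i}^{\ell}} \beta_i^1(s_{-i})\, u_i(s_i, s_{-i}).$$
Suppose that $s_i$ reaches $I$ and that an $I$-replacement $t_i$ does strictly better under $\bar{\beta}_i(I)$. Let $r_i$ follow $t_i$ at $I$ and at all $J \succ I$, and follow $s_i$ elsewhere. Against $s_{-i} \notin S_{-i}(I)$, neither $I$ nor any $J \succ I$ is visited, by (R1), so $z(r_i, s_{-i}) = z(s_i, s_{-i})$. Against $s_{-i} \in S_{-i}(I)$, all three strategies lead to the same history in $I$, by (R2) and because they agree before $I$. From there $r_i$ follows $t_i$, so $z(r_i, s_{-i}) = z(t_i, s_{-i})$. Hence
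$$V^{\ell}(r_i) - V^{\ell}(s_i) = \sum_{s_{-i} \in \bar{L}_{-i}^{\ell} \cap S_{-i}(I)} \beta_i^1(s_{-i}) \big[u_i(t_i, s_{-i}) - u_i(s_i, s_{-i})\big].$$
The sum is empty for $\ell(I) < \ell < k$ and positive for $\ell = \ell(I)$, contradicting the choice of $s_i$. Thus $s_i \in \bar{L}_i^k$. \hfill $\Box$

\subsection*{Proof of Proposition~\ref{refinement}}

Call $I \in \mathcal{I}_i$ \emph{initial} if there is no $J \prec I$. Against a given $s_{-i}$, the play up to $i$'s first move does not depend on her strategy. So $S_{-i}$ is the disjoint union of the sets $S_{-i}(I)$, for initial $I$, and the set $D_i$ of profiles against which she never moves. Moreover:
\begin{itemize}
\item[(a)] Every strategy is a best response to every belief concentrated on $D_i$, since her strategy does not affect the outcome there.
\item[(b)] If $s_i$ is rational with $\bar{\beta}_i$ at an initial $I$, then it is a best response to $\bar{\beta}_i(I)$, since $s_i$ reaches $I$ and every strategy is an $I$-replacement of it.
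\end{itemize}

\noindent Base Case: Let $s_i \in \bar{L}_i^1$. By (\ref{anchor}), (a), and (b), $s_i$ is a best response to the conditional of $\beta_i^1$ on each nonempty set in the disjoint union above. As $\beta_i^1$ is a weighted average of these conditionals, $s_i \in L_i^1$.

\medskip
\noindent Inductive Hypothesis: Let $k \geq 2$ and $\bar{L}_j^{k-1} \subseteq L_j^{k-1}$ for all $j \in N$.

\medskip
\noindent Inductive Step: Let $s_i \in \bar{L}_i^k$, with belief system $\bar{\beta}_i \in \bar{B}_i^k$. By Proposition~\ref{existence}, pick $s_{-i} \in \bar{L}_{-i}^{k-1}$. If $s_{-i} \in D_i$, let $\beta_i$ be the point mass on $s_{-i}$. Otherwise $s_{-i} \in S_{-i}(I)$ for an initial $I$, so $\ell_k(I) = k-1$, and we let $\beta_i = \bar{\beta}_i(I)$. In both cases $\beta_i$ is concentrated on $\bar{L}_{-i}^{k-1} \subseteq L_{-i}^{k-1}$, and $s_i$ is a best response to $\beta_i$ by (a) or (b). Thus $s_i \in L_i^k$.

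\medskip
Finally, $\bar{L}^k \subseteq L^k$ gives $Z(\bar{L}^k) \subseteq Z(L^k)$. \hfill $\Box$

\end{document}
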